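# Identifiability of Rate Constants in Partially Observed Stochastic Reaction Networks Is Undecidable, for Both Steady-State and Batch Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of a stochastic reaction network (SRN) presupposes that the measured species determine the rate constants of interest. We prove that no algorithm can check this for mass-action networks with one observed species. For steady-state data, we show that structural identifiability of a given rate constant is undecidable among ergodic bimolecular networks in which every reaction has its own unknown rate constant. For batch data from a known initial state, we show undecidability among nonexplosive networks with at most three reactants per reaction and one unknown constant, all others being equal to one. In both settings, the two cases that cannot be separated are extreme: either the law of the observed trajectory determines the constant, or it does not depend on it at all. The proofs combine a zero test that is exact for arbitrary rate constants with two mechanisms that hide the duration of a computation. It follows that no computable bound gives the number of batches needed to learn an identifiable constant. For bimolecular networks with batch data we prove Ackermann-hardness, and decidability remains open.

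**Key words:** Stochastic reaction network, Structural identifiability, Bayesian learning, Undecidability, Quasi-reversibility

## 1. Introduction

Digital twins of bioprocesses are built from stochastic reaction networks (SRNs) whose rate constants must be learned from experiments. These experiments are costly and typically measure only a few species. Before paying for more of them, a modeler needs to know whether any amount of such data can reveal the constant of interest.

Xu and Xie (2025) developed RAPTOR-GEN, a fast Bayesian method for this setting. It replaces the SRN likelihood by a sequentially updated linear noise approximation (LNA), and replaces the resulting posterior by a Gaussian. Their finite-sample analysis rests on the posterior covariance shrinking as data accumulate. For the underlying jump process, the posterior of a parameter can concentrate only if that parameter is *identifiable* from the observed species. For deterministic rate equations, computer algebra settles identifiability before any data are collected. A corresponding test for SRNs would say which mechanisms can be learned, and whether a concentrated surrogate posterior reflects information in the data.

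*This paper proves that no such test exists, whether the process is sampled in steady state or in batches from a known initial state.* The contributions are as follows.

- **Steady-state data.** Structural identifiability is undecidable for ergodic bimolecular mass-action networks (Theorem 1). No rate constant is known, tuned, or shared between reactions. The undecidable property therefore belongs to the reaction scheme and its initial counts alone.
- **Batch data.** Identifiability is undecidable for nonexplosive mass-action networks with at most three reactants per reaction and one unknown constant (Theorem 2). With at most two reactants, the problem is Ackermann-hard (Proposition 1).
- **Bayesian learning.** In both classes, it is undecidable whether the exact posterior concentrates or stays equal to the prior (Corollary 1). In the batch class, the required sample size has no computable bound (Corollary 2).

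These are worst-case results, and the networks that witness them contain an enzyme present in a single copy. Particular networks may well admit a complete analysis.

Section 2 reviews related work, and Section 3 states the problem and the main theorems. Section 4 constructs the zero test. Sections 5 and 6 treat steady-state and batch data, Section 7 draws the statistical consequences, and Section 8 concludes. All proofs are in the Supplemental Material.

## 2. Literature Review

**Identifiability of Mechanistic Models.** Identifiability of rational ordinary differential equation models is decidable by differential algebra (Ljung and Glad 1994, Hong et al. 2020). For SRNs, the LNA provides a tractable likelihood (Fearnhead et al. 2014) and identifiability criteria for the approximate model (Komorowski et al. 2011, Grunberg and Del Vecchio 2023). Enciso et al. (2021) and Faul et al. (2025) study recovery of a network from its full jump or diffusion dynamics. Browning et al. (2025) treat a class of partially observed near-linear diffusions and note the absence of general tools for stochastic models. Zubia and Jansen (2026) study the complexity of identifiability for finite hidden Markov models.

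This paper concerns the exact, partially observed jump process. We know of no published undecidability result for its identifiability.

**Computation by Reaction Networks.** A network cannot verify that a species is absent. SRNs nevertheless simulate counter machines with small error (Soloveichik et al. 2008), or with errors that eventually cease (Cummings et al. 2016). Undecidability is known for decisiveness of probabilistic Petri nets with polynomial weights (Finkel et al. 2023) and for equilibrium in rule-based models (Danos and Oury 2010). The closest idea to ours is that of Jančar (1995). He proved bisimilarity of Petri nets undecidable by making every false zero test erase the difference between two systems.

Small error does not suffice here, because an ergodic network repeats every possible error at a positive rate. We need false tests to cancel exactly in probability, for all rate constants, and we need their timing to remain hidden.

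**Bernoulli Factories, Quasi-Reversibility, and Explosion.** Our zero test uses the fair coin of von Neumann (1951) and is a Bernoulli factory in the sense of Keane and O'Brien (1994). The steady-state construction builds on Poisson departure theorems (Burke 1956, Kelly 1979) and product-form distributions (Anderson et al. 2010). Its converse part uses the annihilation operator of Doi (1976). The batch construction adapts the known link between strict local martingales and explosion under a change of measure (see, e.g., Sin 1998).

## 3. Problem Statement

Section 3.1 describes the model and the data. Section 3.2 defines identifiability, and Section 3.3 states the main results.

### 3.1. Mass-Action Model and Data

**(a) Network.** A network consists of finitely many species, $N_r$ reactions, an initial count vector $\boldsymbol x_0$, an observed species $Y$, and one distinguished reaction. The *order* of a reaction is its number of reactants. In all our networks the reactants of a reaction are distinct, and reaction $k$ fires at rate

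$$\omega_k(\boldsymbol x)=\kappa_k\prod_{j\text{ a reactant of }k}x^j .$$

This is the jump model of Xu and Xie (2025) with mass-action kinetics and unit system size. Write $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_{N_r})$, and let $\theta$ be the constant of the distinguished reaction. A species and its count share a symbol.

**(b) Data.** There are $M$ independent runs. In each run, $Y$ is measured at finitely many times with independent Gaussian errors of known variance, possibly zero. With *batch data*, each run starts from $\boldsymbol x_0$. With *steady-state data*, each run starts from the stationary distribution on the states reachable from $\boldsymbol x_0$.

### 3.2. Identifiability

Let $\mathbb P_{\boldsymbol\kappa}$ be the law of the whole trajectory $(Y_t)_{t\ge0}$ in the regime under consideration.

**Definition 1.** Fix a set of admissible vectors $\boldsymbol\kappa$.

- The constant $\theta$ is *identifiable at* $\boldsymbol\kappa$ if every admissible $\boldsymbol\kappa'$ with $\mathbb P_{\boldsymbol\kappa'}=\mathbb P_{\boldsymbol\kappa}$ has $\theta'=\theta$.
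- It is *structurally identifiable* if all of $(0,\infty)^{N_r}$ is admissible and $\theta$ is identifiable at Lebesgue-almost every point.
- It is *invisible* if changing $\theta$ alone never changes $\mathbb P_{\boldsymbol\kappa}$.

### 3.3. Main Results

A *two-counter machine* $\mathfrak M$ is a finite list of instructions of three kinds: increment a counter and jump; jump to one place if a counter is zero, and otherwise decrement it and jump to another; or halt. It is undecidable whether $\mathfrak M$ halts when started with both counters at zero (Minsky 1967).

Theorem 1 covers steady-state data with all constants unknown. The network is built in Section 5, and the proof is in EC.3.

**Theorem 1 (Steady-State Data).** *From each machine $\mathfrak M$ one can compute a network whose reactions have at most two reactants and two products, with the following properties. For every $\boldsymbol\kappa\in(0,\infty)^{N_r}$, the chain is nonexplosive, irreducible and positive recurrent on its reachable states, and all its stationary moments are finite. With all positive $\boldsymbol\kappa$ admissible:*

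*(a) If $\mathfrak M$ does not halt, then $\theta$ is invisible.*

*(b) If $\mathfrak M$ halts, then $\theta$ is identifiable at every $\boldsymbol\kappa$ outside one hyperplane, on which two specified rate constants are equal.*

*Hence structural identifiability is undecidable for this class.*

Theorem 2 covers batch data. The network is built in Section 6, and the proof is in EC.4.

**Theorem 2 (Batch Data).** *From each machine $\mathfrak M$ one can compute a nonexplosive network of order at most three, in which $\theta\in(0,\infty)$ is unknown and every other constant equals one, such that:*

*(a) If $\mathfrak M$ does not halt, then $\theta$ is invisible.*

*(b) If $\mathfrak M$ halts, then $\partial_\theta\,\mathbb P_\theta(Y_t=1)<0$ for all $\theta>0$ and $t>0$.*

*Hence identifiability is undecidable for this class.*

## 4. An Exact Zero Test for Arbitrary Rate Constants

This section builds a bimolecular module that returns a random sign. For all positive rate constants, the sign is fair exactly when $\mathfrak M$ does not halt.

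### 4.1. Enzyme Programs

One enzyme molecule executes a finite program on two counter species $C_1,C_2$. Each program location, together with the values of finitely many stored bits, is a species $Q$. A move, an increment and a decrement are the reactions

$$Q\to Q',\qquad Q\to Q'+C_i,\qquad Q+C_i\to Q'.$$

The enzyme can also *toss coin* $i\in\{0,1,2\}$. It leaves a return address $\bar Q$, and continues at $Q_0$ or $Q_1$ according to the outcome:

$$Q\to T_i+\bar Q,\qquad O_0+\bar Q\to Q_0,\qquad O_1+\bar Q\to Q_1 .$$

The outcome is produced by six reactions common to all calls:

$$T_0\to O_0,\quad T_0\to O_1,\qquad T_i\to O_0,\quad T_i+C_i\to O_1+C_i\quad(i=1,2).$$

Every toss of a given coin uses the same reactions, and hence the same constants. For $i=1,2$, coin $i$ shows 1 with odds $\rho_i n$, where $n$ is the count of $C_i$ and $\rho_i>0$ is a ratio of rate constants. Coin 0 has fixed odds. Tossing it in pairs until the outcomes differ, and returning the first outcome of that pair, gives a *fair coin*.

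### 4.2. The Signed Zero Test

The program stores a sign $\sigma\in\{+,-\}$. The following routine keeps it, reverses it, or aborts the program. The comparison in Step 3 removes the unknown ratio $\rho_i$.

**Algorithm 1: Zero test on $C_i$, with current count $n$.**

1. Toss coin $i$, increment $C_i$, toss coin $i$ again, and decrement $C_i$.
2. If the outcomes are $(0,1)$, toss a fair coin. *Keep* the sign on heads, and *abort* on tails.
3. If the outcomes are $(1,0)$, then $n\ge1$. Toss coin $i$ at count $n-1$ and at count $n+1$, restore the count to $n$, and repeat until these two outcomes differ. *Reverse* the sign if the 1 occurred at count $n+1$, and *abort* otherwise.
4. If the outcomes in Step 1 are equal, *abort*.

Lemma 1 shows that keeping and reversing cancel unless the counter is empty. The proofs for this section are in EC.2.

**Lemma 1.** *Algorithm 1 ends almost surely, restores the counter, and has mean duration $O(1+n)$. Moreover,*

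$$\mathbb P(\text{keep})-\mathbb P(\text{reverse})=\frac{\rho_i}{2(1+\rho_i)}\,\mathbf 1\{n=0\}.\tag{1}$$

### 4.3. The Machine Module

The module starts at a species $S$ and ends at one of two species $D_+,D_-$.

**Algorithm 2: Module for $\mathfrak M$.**

1. *Wash* the counters through $S+C_1\to S$ and $S+C_2\to S$, until a reaction $S\to Q_{\rm start}$ fires.
2. Set $\sigma=+$, and apply Algorithm 1 to $C_1$ and then to $C_2$.
3. Follow the instructions of $\mathfrak M$. Before each one, toss a fair coin and abort on tails. At a test of $C_i$, toss coin $i$. On outcome 1, decrement $C_i$ and take the nonzero branch. On outcome 0, apply Algorithm 1 to $C_i$ and take the zero branch.
4. On halting, end at $D_\sigma$. On any abort, end at $D_+$ or $D_-$ according to a fresh fair coin.

Let $K_\pm(z,z')$ be the probability that the module, started with counters $z\in\mathbb N^2$, ends at $D_\pm$ with counters $z'$. Define its *bias* by

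$$b(z)=\sum_{z'}\big(K_+(z,z')-K_-(z,z')\big).$$

**Lemma 2.** *For all positive rate constants, the module ends almost surely. If $\mathfrak M$ does not halt, then $K_+=K_-$. If $\mathfrak M$ halts after $n_{\mathfrak M}$ instructions, then $0<b(z)\le 2^{-n_{\mathfrak M}}$ for every $z$.*

Lemma 2 does not yet give either theorem. The executions that cancel have different durations, so a sign that is fair overall need not be fair given the time at which it appears. The next two sections hide this time.

## 5. Steady-State Data: Hiding the Duration by Quasi-Reversibility

Add the following reactions to the module, where $m\in\{+,-\}$. Every reaction has its own constant, and only those needed later are named.

$$\emptyset\xrightarrow{\lambda}A,\qquad A\xrightarrow{\mu_1}Y,\qquad A\xrightarrow{\mu_2}B,\qquad B\xrightarrow{\theta}2Y,\qquad Y\to\emptyset,\tag{2}$$

$$W\xrightarrow{\gamma}F,\qquad F+U_m\xrightarrow{r_m}W+U_{-m},\tag{3}$$

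$$W+A\xrightarrow{\beta}S',\qquad S'+U_m\to S,\qquad D_m\to R+U_m,\qquad R\xrightarrow{\alpha}W+A.\tag{4}$$

The initial state contains one $W$, one $U_+$, and nothing else. The hyperplane in Theorem 1 is $\{r_+=r_-\}$.

The enzyme is *free* in states $W$ and $F$, and *bound* otherwise. While free, it toggles a memory $m$ through (3). Through (4), it captures a molecule of $A$, runs the module, writes the resulting sign into the memory, and releases the molecule.

**Lemma 3.** *For every positive $\boldsymbol\kappa$, this chain is nonexplosive, irreducible and positive recurrent on its reachable states, and all its stationary moments are finite.*

Call each firing of $A\to Y$ or $A\to B$ a *departure*. Lemma 4 is a departure theorem of Burke's type together with a converse. Both lemmas are proved in EC.3.

**Lemma 4.** *Consider the stationary stream of departures.*

*(a) If $\mathfrak M$ does not halt, it is a Poisson process of rate $\lambda$.*

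*(b) If $\mathfrak M$ halts and $r_+\ne r_-$, then for some $k$ its $k$-point product density is not identically $\lambda^k$.*

This explains the role of $\theta$. Jumps of $Y$ by $+1$ show some departures immediately, and jumps by $+2$ show the others after exponential delays of rate $\theta$. Independent delays leave a Poisson stream unchanged. If the stream is correlated, comparing the two kinds of jumps reveals the delay rate.

## 6. Batch Data: Hiding the Duration Behind an Explosion Time

Section 5 depends on a stationary start. For batch data, we instead run the module on an accelerating clock and arrange that the sign affects the output only through the time at which that clock would have exploded. The network itself never explodes.

### 6.1. Construction

Four clock species $Z_0,Z_1,Z_1',Z_2$ have counts $j-1,\ j,\ j,\ j+1$, where initially $j=1$. A *tick* produces one molecule of each. The initial state also contains one $I_+$ and one $G$. The observed species is $Y=Y_+$.

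In Table 1, $m,s,\sigma$ range over $\{+,-\}$, and a catalyst is added to both sides of its reaction. Every constant other than $\theta$ equals one, and every reaction has order at most three.

**Table 1.** The batch network.

| Reaction | Catalysts | Rate when enabled |
|---|---|---|
| $I_+\to I_-$ | $Z_1$ | $\theta j$ |
| $I_m\to S+U_m$ | $Z_1$ | $j$ |
| each reaction of the module | $Z_1$ | $j$ times its original rate |
| $D_\sigma+U_m\to R_{\sigma m}$ | $Z_1$ | $j$ |
| $G\to G+\text{tick}$ | $Z_1,Z_2$ | $j(j+1)$ |
| $G\to\emptyset$ | none | $1$ |
| $R_s+G\to V_s$ | $Z_1$ | $j$ |
| $R_s+G\to L_{-s}$ | none | $1$ |
| $R_s+G\to\emptyset$ | $Z_0$ | $j-1$ |
| $V_s\to Y_s$ | none | $1$ |
| $L_s\to L_s+\text{tick}$ | $Z_1,Z_1'$ | $j^2$ |
| $L_s\to Y_s$ | $Z_1$ | $j$ |
| $L_s\to\emptyset$ | none | $1$ |

Let $J_t$ be the pure birth process with rates $j(j+1)$, and let $\zeta$ be its explosion time. Write $\mathbf P_j$ for its law when started at $j$. Lemma 5 gives the dependence of the output on $\theta$ in closed form. The proofs for this section are in EC.4.

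**Lemma 5.** *The network of Table 1 is nonexplosive, and $Y$ jumps at most once, from 0 to 1. There is a function $p(t)$, not depending on $\theta$, such that*

$$\mathbb P_\theta(Y_t=1)=p(t)+\frac{b(0)}4\cdot\frac{1-\theta}{1+\theta}\int_0^te^{-u}\,\mathbf P_1(\zeta\le u)\,du.\tag{5}$$

*The integral is positive for every $t>0$, and it is $O(t^k)$ as $t\downarrow0$ for every $k$.*

**Remark 1.** Take any halting machine. By (5), $\theta$ is identifiable from the law of $Y_t$ at any single time $t>0$, yet no Taylor coefficient of that law at $t=0$ depends on $\theta$. The power series test of Pohjanpalo (1978) can therefore give the wrong answer for a nonexplosive SRN. The counts in this network are almost surely finite, but we claim no moment bounds for them.

### 6.2. Bimolecular Networks

Theorem 2 uses reactions of order three. For order two we do not settle decidability, but we obtain the following lower bound.

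**Proposition 1.** *For nonexplosive networks of order at most two, with batch data and all constants other than $\theta$ equal to one, separating the conclusions (a) and (b) of Theorem 2 is Ackermann-hard. In particular, no primitive recursive algorithm does so.*

## 7. Consequences for Bayesian Learning

Corollary 1 expresses both theorems in terms of the exact posterior. The proofs for this section are in EC.5.

**Corollary 1 (Posterior Dichotomy).** *Consider the network of Theorem 1 or Theorem 2. Let the prior on the unknown constants have a density, with $\theta$ independent of any other unknown constants.*

*(a) If $\mathfrak M$ does not halt, the marginal posterior of $\theta$ equals its prior for every $M$ and all measurement times.*

*(b) Suppose that $\mathfrak M$ halts. With batch data, let each run be measured at one fixed time $t>0$. With steady-state data, let every finite set of nonnegative rational times be the schedule of infinitely many runs. Then, for prior-almost every true parameter, the posterior of $\theta$ converges almost surely to the point mass at the true value as $M\to\infty$.*

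Even when learning is possible, its cost cannot be bounded in advance.

**Corollary 2 (No Computable Sample Size).** *There is no total computable function $M^*(\mathcal N)$ with the following property: for every network $\mathcal N$ from Theorem 2 in which $\theta$ is identifiable, $M^*(\mathcal N)$ batches suffice to test $\theta=1$ against $\theta=2$ with both error probabilities at most $1/4$. This holds even if $Y$ is recorded without error for all time.*

**Remark 2.** The error bounds of Xu and Xie (2025) compare a Gaussian with the posterior of a surrogate likelihood, and our results do not contradict them. Our results limit what a surrogate can certify about the jump process. Every terminating identifiability test errs on infinitely many of the networks above, whether it uses the LNA, a moment closure, or an adaptively chosen truncation. Otherwise its finitely many errors could be corrected by a table, and halting would be decidable.

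## 8. Concluding Remarks

Identifiability is decidable for mass-action rate equations but undecidable for the jump processes that they approximate. In steady state, undecidability holds for ergodic bimolecular networks with all constants free. For batches, it holds for networks of order three with one unknown constant.

Three questions remain. First, is the batch problem decidable for bimolecular networks? Second, is it decidable when all constants are free? Table 1 relies on equalities among constants, whereas Section 5 does not. Third, which natural classes of networks, such as those in which all species are abundant, admit an exact test?

## References

Anderson DF, Craciun G, Kurtz TG (2010) Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.* 72.

Browning AP, Chappell MJ, Rahkooy H, Loman TE, Baker RE (2025) Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.

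Burke PJ (1956) The output of a queuing system. *Oper. Res.* 4.

Cummings R, Doty D, Soloveichik D (2016) Probability 1 computation with chemical reaction networks. *Natural Comput.* 15.

Czerwiński W, Orlikowski Ł (2021) Reachability in vector addition systems is Ackermann-complete. *Proc. FOCS*.

Danos V, Oury N (2010) Equilibrium and termination. arXiv:1006.1430.

Doi M (1976) Second quantization representation for classical many-particle system. *J. Phys. A* 9.

Doob JL (1949) Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications* (CNRS).

Enciso G, Erban R, Kim J (2021) Identifiability of stochastically modelled reaction networks. *Eur. J. Appl. Math.* 32.

Faul L, Hoessly L, Xia P (2025) Identifiability of SDEs for reaction networks. arXiv:2505.07638.

Fearnhead P, Giagos V, Sherlock C (2014) Inference for reaction networks using the linear noise approximation. *Biometrics* 70.

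Finkel A, Haddad S, Ye L (2023) About decisiveness of dynamic probabilistic models. arXiv:2305.19564.

Grunberg TW, Del Vecchio D (2023) Identifiability of chemical reaction networks with intrinsic and extrinsic noise from stationary distributions. *SIAM J. Appl. Dyn. Syst.* 22.

Hong H, Ovchinnikov A, Pogudin G, Yap C (2020) Global identifiability of differential models. *Comm. Pure Appl. Math.* 73.

Jančar P (1995) Undecidability of bisimilarity for Petri nets and some related problems. *Theoret. Comput. Sci.* 148.

Keane MS, O'Brien GL (1994) A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley).

Komorowski M, Costa MJ, Rand DA, Stumpf MPH (2011) Sensitivity, robustness, and identifiability in stochastic chemical kinetics models. *Proc. Natl. Acad. Sci. USA* 108.

Leroux J (2021) The reachability problem for Petri nets is not primitive recursive. *Proc. FOCS*.

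Ljung L, Glad T (1994) On global identifiability for arbitrary model parametrizations. *Automatica* 30.

Minsky ML (1967) *Computation: Finite and Infinite Machines* (Prentice-Hall).

Pohjanpalo H (1978) System identifiability based on the power series expansion of the solution. *Math. Biosci.* 41.

Sin CA (1998) Complications with stochastic volatility models. *Adv. Appl. Probab.* 30.

Soloveichik D, Cook M, Winfree E, Bruck J (2008) Computation with finite stochastic chemical reaction networks. *Natural Comput.* 7.

von Neumann J (1951) Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12.

Xu W, Xie W (2025) RAPTOR-GEN: RApid PosTeriOR GENerator for Bayesian learning in biomanufacturing. arXiv:2509.20753.

Zubia M, Jansen N (2026) On the computational complexity of hidden Markov model identification. arXiv:2610.09104.

---

# Supplemental Material

## EC.1. Notation

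For a count vector, $|\cdot|$ is the sum of its entries. For a measure $\pi$, write $\pi(f)=\int f\,d\pi$ and $\pi(f;E)=\pi(f\mathbf 1_E)$. The letters $c,c'$ denote positive constants that may change from line to line. They may depend on the network, on $\boldsymbol\kappa$, and on an integer exponent $p\ge1$.

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Lemma 1

Put $\rho=\rho_i$ and $\psi_n=1/(1+\rho n)$. A toss at count $n$ shows 0 with probability $\psi_n$ and 1 with probability $\rho n\psi_n$. Every decrement follows an increment or a toss that has certified a positive count, so the routine never blocks. Step 2 gives

$$\mathbb P(\text{keep})=\tfrac12\rho(n+1)\psi_n\psi_{n+1}.$$

If $n=0$, Step 3 is never entered, and (1) follows.

Let $n\ge1$. In one round of Step 3, the only 1 occurs at count $n\pm1$ with probability $\rho(n\pm1)\psi_{n-1}\psi_{n+1}$. A round is therefore the last with probability $2\rho n\psi_{n-1}\psi_{n+1}\ge c/(1+n)$, and the loop ends in a reversal with probability $(n+1)/(2n)$. Hence

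$$\mathbb P(\text{reverse})=\rho n\psi_n\psi_{n+1}\cdot\frac{n+1}{2n}=\mathbb P(\text{keep}).$$

Each move, increment, decrement, toss and fair coin has bounded mean duration. The total mean duration is thus $O(1+n)$. ∎

### EC.2.2. Proof of Lemma 2

The $l$-th instruction is executed with probability at most $2^{-l}$, so the module ends almost surely. Aborted executions contribute equally to $K_+(z,z')$ and $K_-(z,z')$.

Group the other executions by their *outline*: the counters left by the wash, and the sequence of branches taken. The outline determines $z'$. By the Markov property, its contribution to $K_+-K_-$ is a product of nonnegative probabilities and one factor (1) for each zero test.

The contribution vanishes unless every zero test is applied to an empty counter. In that case the wash has emptied both counters, and every zero branch is correct. Nonzero branches are always correct, because a toss at count zero cannot show 1. The outline is therefore the true computation of $\mathfrak M$, ending in a halt.

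If $\mathfrak M$ does not halt, there is no such outline. If it halts, there is exactly one. All its factors are positive, and its fair coins contribute $2^{-n_{\mathfrak M}}$. ∎

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Lemma 3

*Nonexplosion.* Every bimolecular reaction has a reactant whose count is at most one. Rates therefore grow at most linearly, and jumps are bounded. The chain is nonexplosive, and

$$\mathbb E_{\boldsymbol x}(1+|\boldsymbol x_t|)^p\le e^{ct}(1+|\boldsymbol x|)^p.\tag{EC.1}$$

*Irreducibility.* From any reachable state, let the enzyme return to $W$ and bind a new $A$. Let it wash both counters to zero, abort with sign $+$, and release the molecule. Then remove all $A$, $B$ and $Y$ through (2). This path leads to $\boldsymbol x_0$.

*Moments of $A,B,Y$.* Put $\mu=\mu_1+\mu_2$ and $N=A+\mathbf 1\{\text{bound}\}$. The process $N$ increases by one at rate $\lambda$ and decreases by one at rate $\mu A\ge\mu(N-1)$. From any state with $A=a$, it follows that

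$$\sup_{t\ge0}\mathbb E\,A_t^p\le c(1+a)^p.\tag{EC.2}$$

Similarly, $\Lambda=4N+3B+Y$ increases by 4 at rate $\lambda$. All its other changes are decreases, at total rate at least $c(\Lambda-4)$. The drift of $\Lambda^p$ is thus at most $c'-c\Lambda^p$, so $\sup_t\mathbb E\Lambda_t^p<\infty$.

*Moments of the counters.* Start at $\boldsymbol x_0$, and let $z_k$ be the counters at the $k$-th binding. They form a Markov chain with kernel $K=K_++K_-$. Given the exponential duration $\tau$ of the wash, each counter molecule survives it independently with probability at most $\xi=e^{-c\tau}$. The later net increase is dominated by a geometric variable. Hence

$$\mathbb E\big[|z_{k+1}|^p\mid z_k\big]\le \mathbb E[\xi^p]\,|z_k|^p+c(1+|z_k|)^{p-1}.$$

Since $\mathbb E[\xi^p]<1$, we obtain $\sup_k\mathbb E|z_k|^p<\infty$. In particular, $K$ has an invariant probability $\nu$ with all moments finite, obtained as a limit point of the averaged laws of $z_k$.

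Let $\mathcal I_k$ be the integral of $(1+|z|)^p$ between bindings $k$ and $k+1$, counting time zero as binding 0. The $l$-th instruction is reached with probability at most $2^{1-l}$. During it, the counters total at most $|z_k|+l+1$, and its mean duration is $O(|z_k|+l)$ by Lemma 1. A free period has bounded mean, because from any free state the probability of binding within unit time is bounded below. Therefore $\sup_k\mathbb E\,\mathcal I_k<\infty$.

The number $n_t$ of bindings by time $t$ has mean at most $ct$ by (EC.2). For $t,L\ge1$,

$$\mathbb P\Big(\frac1t\int_0^t(1+|z_u|)^p\,du>L^2\Big)\le\mathbb P(n_t>Lt)+\frac{(Lt+1)\sup_k\mathbb E\,\mathcal I_k}{L^2t}\le\frac cL.$$

*Conclusion.* The time averages of $(1+|\boldsymbol x_t|)^p$ are bounded in probability. If the chain were not positive recurrent, the fraction of time spent in each finite set would tend to zero, and these averages would diverge. So the chain is positive recurrent, and the ergodic theorem shows that all stationary moments are finite. ∎

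### EC.3.2. Proof of Lemma 4

Dropping $B$ and $Y$ leaves a Markov chain with states $(a,e)$. Here $a$ is the count of $A$, and $e$ records the enzyme, the memory $m$ and the counters $z$. Let $\mathcal L$, $P_t$ and $\pi$ be its generator, semigroup and stationary law. Define

$$\bar a=\lambda/\mu,\qquad \mathcal Df(a,e)=a\,f(a-1,e).$$

Stationarity of $N$ gives $\pi(A)=\bar a$. A departure occurs at rate $\mu a$ and lowers $a$ by one. The product densities of the departure stream are therefore, for $t_1<\dots<t_k$,

$$\varrho_k(t_1,\dots,t_k)=\mu^k\,\pi\big(\mathcal DP_{t_2-t_1}\mathcal D\cdots P_{t_k-t_{k-1}}\mathcal D1\big).\tag{EC.3}$$

**Proof of (a).** Let $\nu$ be as in EC.3.1. On free configurations, put

$$\eta(W,m,z)=\frac{\nu(z)}2,\qquad \eta(F,m,z)=\frac{\gamma\,\nu(z)}{2r_m}.$$

For bound $e$, put

$$\eta(e)=\sum_{m,z}\beta\bar a\,\eta(W,m,z)\,g_{m,z}(e),$$

where $g_{m,z}(e)$ is the mean time spent in $e$ during a bound period begun with $(m,z)$. The measure $\eta$ is finite, because a bound period has mean length $O(1+|z|)$. Lemma 2 gives $K_m=K/2$, so

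$$\alpha\,\eta(R,m,z)=\beta\bar a\sum_{z_0}\nu(z_0)K_m(z_0,z)=\beta\bar a\,\eta(W,m,z).\tag{EC.4}$$

Let $q$ be the Poisson law with mean $\bar a$, so that $a\,q(a)=\bar a\,q(a-1)$. We verify the balance equations for $q(a)\eta(e)$.

- Arrivals and departures of $A$ balance at every state, by the choice of $q$.
- The transitions (3) balance at every free state, by the definition of $\eta$.
- At $(a,W,m,z)$, the inflow from release is $q(a-1)\,\alpha\,\eta(R,m,z)$. By (EC.4), it equals the outflow $\beta a\,q(a)\,\eta(W,m,z)$ due to binding.
- The inflow from binding into $(a,S',m,z)$ is $\beta(a+1)q(a+1)\eta(W,m,z)=q(a)\,\beta\bar a\,\eta(W,m,z)$. After division by $q(a)$, balance at the bound states is thus the occupation-time equation satisfied by $\eta$.

The chain is nonexplosive and irreducible, so $\pi\propto q\otimes\eta$. Consequently $\pi(\mathcal Df)=\bar a\,\pi(f)$, and (EC.3) gives $\varrho_k\equiv\lambda^k$. A Poisson process is determined by its product densities, which proves (a).

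**Proof of (b).** Suppose that $r_+\neq r_-$ and that $\varrho_k\equiv\lambda^k$ for all $k$. We show that $\mathfrak M$ does not halt. Let $\mathcal F$ be the smallest linear space that contains $1$ and is stable under $\mathcal L$ and $\mathcal D$. Its members grow at most polynomially.

*Step 1: An identity on $\mathcal F$.* By (EC.1) and Lemma 3, we may differentiate (EC.3) repeatedly in the time gaps and then let the gaps tend to zero. Thus

$$\pi\big(\mathcal D\mathcal L^{n_1}\mathcal D\cdots\mathcal L^{n_{k-1}}\mathcal D1\big)$$

equals $\bar a^k$ if all $n_i=0$, and equals zero otherwise. Since also $\mathcal L1=0$ and $\pi(\mathcal Lf)=0$, we obtain $\pi(\mathcal Df)=\bar a\,\pi(f)$ for all $f\in\mathcal F$. Therefore

$$\pi(\mathcal Bf)=0\quad(f\in\mathcal F),\qquad\text{where }\ \mathcal B=\mathcal L\mathcal D-\mathcal D\mathcal L-\lambda+\mu\mathcal D.\tag{EC.5}$$

*Step 2: Computing $\mathcal B$.* Consider the commutator $\mathcal L\mathcal D-\mathcal D\mathcal L$ reaction by reaction. Arrivals contribute $\lambda f$, and departures contribute $-\mu\mathcal Df$. Reactions not involving $A$ commute with $\mathcal D$. Suppressing $(m,z)$, binding contributes, at $W$,

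$$\beta a\big[(a-1)f(a-2,S')-af(a-1,W)\big]-\beta a(a-1)\big[f(a-2,S')-f(a-1,W)\big],$$

which equals $-\beta af(a-1,W)$. Release contributes, at $R$,

$$\alpha\big[(a+1)f(a,W)-af(a-1,R)\big]-\alpha a\big[f(a,W)-f(a-1,R)\big]=\alpha f(a,W).$$

Hence

$$\mathcal Bf=\alpha\mathbf 1_R\,f(a,W,m,z)-\beta a\mathbf 1_W\,f(a-1,W,m,z).$$

Let $\mathcal G$ be the space of functions $g(a,m)$ that agree on all states $(a,W,m,z)$ with some $f\in\mathcal F$. By (EC.5),

$$\alpha\,\pi\big(g(A,m);R\big)=\beta\,\pi\big(A\,g(A-1,m);W\big)\qquad(g\in\mathcal G).\tag{EC.6}$$

*Step 3: $\mathcal G$ contains every $g(a,m)$ that is polynomial in $a$.* The space contains $1$ and is stable under $g\mapsto a\,g(a-1,m)$. It therefore contains all polynomials in $a$ that do not depend on $m$.

Next take $f_1=\mathcal B1=\alpha\mathbf 1_R-\beta a\mathbf 1_W\in\mathcal F$. State $R$ is more than three jumps from $W$. So, at $W$ and for $k\le3$,

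$$\mathcal L^kf_1=-\beta\,\mathcal L_1^k(a\mathbf 1_W),\qquad \mathcal L_1=\mathcal L_0-\beta a\mathbf 1_W.$$

Here $\mathcal L_0$ is the generator, on free states, of the arrivals, the departures and the transitions (3).

The function $\mathcal L_1(a\mathbf 1_W)$ equals $\lambda-(\mu+\gamma)a-\beta a^2$ at $W$, and $r_ma$ at $F$. Applying $\mathcal L_1$ twice more gives

$$\mathcal L_1^2(a\mathbf 1_W)(a,W,m)=p_2(a)+\gamma r_ma,\qquad \mathcal L_1^3(a\mathbf 1_W)(0,W,m)=p_3+3\lambda\gamma r_m,$$

where the polynomial $p_2$ and the number $p_3$ do not depend on $m$.

Because $r_+\ne r_-$, the first identity puts $a\mathbf 1\{m=+\}$ in $\mathcal G$. Hence $\mathcal G$ contains $a(a-1)\cdots(a-k+1)\mathbf 1\{m=+\}$ for every $k\ge1$. At $W$, the function $\mathcal L_1^3(a\mathbf 1_W)$ is polynomial in $a$, and its constant term depends on $m$. Subtracting functions already obtained puts $\mathbf 1\{m=+\}$ in $\mathcal G$. This proves the claim.

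*Step 4: The free states satisfy closed equations.* Let $h$ be a function on free states that is polynomial in $a$ and does not depend on $z$. Extend it by zero to bound states. Then

$$0=\pi(\mathcal Lh)=\pi(\mathcal L_0h;\text{free})-\beta\,\pi\big(A\,h(A,W,m);W\big)+\alpha\,\pi\big(h(A+1,W,m);R\big).$$

The last two terms cancel by (EC.6) with $g(a,m)=h(a+1,W,m)$. Thus $\pi(\mathcal L_0h;\text{free})=0$.

Let $\mathsf Q$ be the generator matrix of the four-phase cycle

$$(W,+)\to(F,+)\to(W,-)\to(F,-)\to(W,+).$$

Define row vectors $u_i=\pi(\text{phase }i)$ and $d_i=\pi(A-\bar a;\text{phase }i)$. Taking $h=\mathbf 1_i$ gives $u\mathsf Q=0$, so $u_{(W,+)}=u_{(W,-)}$. Taking $h=(a-\bar a)\mathbf 1_i$ gives $d(\mathsf Q-\mu I)=0$, so $d=0$. Therefore $\pi(A;W,+)=\pi(A;W,-)$. By (EC.6) with $g=\mathbf 1\{m=\pm\}$,

$$\pi(R,+)=\pi(R,-).$$

*Step 5: Conclusion.* A binding with counters $z$ leads to a release with memory $m$ with probability $\sum_{z'}K_m(z,z')$. The stationary release rates therefore satisfy

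$$\alpha\big[\pi(R,+)-\pi(R,-)\big]=\beta\,\pi\big(A\,b(z);W\big).$$

If $\mathfrak M$ halted, the right side would be positive by Lemma 2, contradicting Step 4. ∎

### EC.3.3. Proof of Theorem 1

Lemma 3 gives the ergodicity claims. Extend the stationary chain to all real times. Let $\Pi_1$ and $\Pi_2$ be the point processes of jumps of $Y$ by $+1$ and $+2$.

Each departure independently becomes a point of $\Pi_1$ with probability $\mu_1/\mu$. Otherwise it becomes a point of $\Pi_2$ after an independent exponential delay of rate $\theta$. The trajectory of $Y$ is determined by $(\Pi_1,\Pi_2)$ and the independent lifetimes of the $Y$ molecules.

*(a)* By Lemma 4(a) and the thinning and displacement theorems, $\Pi_1$ and $\Pi_2$ are independent Poisson processes with rates $\lambda\mu_1/\mu$ and $\lambda\mu_2/\mu$. The law of $Y$ does not involve $\theta$.

*(b)* Extend $\varphi_k=\varrho_k/\lambda^k$ symmetrically to all distinct times. It is continuous there, and it is bounded by (EC.2). The law of $Y$ determines the intensities of $\Pi_1,\Pi_2$ and all their joint product densities. After division by the intensities, the density of $k$ points of $\Pi_1$ is $\varphi_k$. The density of one point of $\Pi_2$ and $k-1$ points of $\Pi_1$ is

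$$\tilde\varphi_k(t_1,\dots,t_k)=\int_0^\infty\theta e^{-\theta u}\varphi_k(t_1-u,t_2,\dots,t_k)\,du.$$

So the law of $Y$ determines both functions, and at distinct times they satisfy

$$\partial_{t_1}\tilde\varphi_k=\theta\,(\varphi_k-\tilde\varphi_k).$$

Let $r_+\ne r_-$, and suppose that some positive $\boldsymbol\kappa'$ with $\theta'\ne\theta$ gives the same law. The last equation then holds with both $\theta$ and $\theta'$. Hence $\varphi_k=\tilde\varphi_k$ and $\partial_{t_1}\tilde\varphi_k=0$. Since $\tilde\varphi_k$ is continuous in $t_1$ on the whole line, $\varphi_k$ does not depend on $t_1$.

Now let $t_1\to-\infty$ in (EC.3). If $f$ is bounded by a polynomial in $a$, then ergodicity and (EC.2) give $P_tf\to\pi(f)$ pointwise, with a polynomial bound uniform in $t$. Dominated convergence yields $\varphi_k(t_1,\dots,t_k)=\varphi_{k-1}(t_2,\dots,t_k)$. By induction, $\varphi_k\equiv1$ for all $k$, contradicting Lemma 4(b).

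The hyperplane $\{r_+=r_-\}$ has measure zero. So $\theta$ is structurally identifiable exactly when $\mathfrak M$ halts. ∎

## EC.4. Proofs for Section 6

### EC.4.1. Proof of Lemma 5

Call the production of $Y_s$ a *report with sign $s$*. There is at most one report.

*Step 1: The route through $L_s$.* Start with one $L_s$ at clock level $j$, with $G$ absent. Level $i$ is passed with probability $i^2/(i^2+i+1)\le i/(i+1)$, so there are almost surely finitely many ticks.

Let $u_i(t)$ be the probability that $L_s$ is still present and the level is $i$. Then

$$\dot u_i=(i-1)^2u_{i-1}-(i^2+i+1)u_i,\qquad u_i(0)=\mathbf 1\{i=j\}.$$

The functions $w_i(t)=e^t\,i\,u_i(t)/j$ satisfy

$$\dot w_i=(i-1)i\,w_{i-1}-i(i+1)\,w_i,\qquad w_i(0)=\mathbf 1\{i=j\}.$$

This triangular system has the unique solution $w_i(t)=\mathbf P_j(J_t=i)$. The report time therefore has the subprobability density

$$\sum_i i\,u_i(t)=j\,e^{-t}\,\mathbf P_j(\zeta>t).\tag{EC.7}$$

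From $V_s$, the report time has density $e^{-t}$.

*Step 2: A time change.* Take three independent objects:

- the birth process $J$, started at 1;
- an exponential lifetime $\tau_G$ of rate one;
- the chain $\Xi$ given by the first four rows of Table 1 with $j=1$, which finally leaves $R_s$ at rate 2.

Run $\Xi$ at time $\int_0^tJ_u\,du$, and let $\tau$ be the real time at which it leaves $R_s$. The three exits from $R_s$ in Table 1 have total rate $j+1+(j-1)=2j$. This construction therefore reproduces the network up to time $\min(\tau,\tau_G)$.

With independent unit exponentials $E_i$,

$$\int_0^\zeta J_u\,du=\sum_{i\ge1}\frac{E_i}{i+1}=\infty\quad\text{almost surely}.$$

The chain $\Xi$ ends after finitely many jumps by Lemma 2, so $\tau<\zeta$ almost surely. If $\tau_G<\tau$, the clock stops, finitely many further reactions fire, and there is no report. If $\tau<\tau_G$, the enzyme moves to $V_s$ with probability $1/2$, moves to $L_{-s}$ with probability $1/(2J_\tau)$, and otherwise disappears. Together with Step 1, this proves nonexplosion.

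*Step 3: The signed report density.* Condition on $\Xi$ and on $J$ up to time $\tau$, and write $j=J_\tau$. For $t>\tau$, (EC.7) shows that the density of positive reports minus that of negative reports is

$$e^{-\tau}s\Big[\tfrac12e^{-(t-\tau)}-\tfrac1{2j}\,j\,e^{-(t-\tau)}\mathbf P_j(\zeta>t-\tau)\Big]=\tfrac12e^{-t}s\,\mathbf P_j(\zeta\le t-\tau).$$

Given $\Xi$, the time $\tau$ is a stopping time of $J$. By the strong Markov property and $\tau<\zeta$, the unconditional difference is $\frac12e^{-t}\,\mathbb E[s\mathbf 1\{\zeta\le t\}]$.

The sign $s=\sigma m$ is a function of $\Xi$, so it is independent of $\zeta$. Its factors are independent, with $\mathbb E\sigma=b(0)$ and $\mathbb Em=(1-\theta)/(1+\theta)$. The difference of the densities is thus

$$\frac{b(0)}2\cdot\frac{1-\theta}{1+\theta}\,e^{-t}\,\mathbf P_1(\zeta\le t).\tag{EC.8}$$

*Step 4: The unsigned report density.* Forgetting the signs on $I,U,R,V,L,Y$ leaves a Markov chain whose rates do not involve $\theta$. So the sum of the two report densities does not depend on $\theta$. Averaging this sum with (EC.8) and integrating gives (5).

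*Step 5: The integral.* Under $\mathbf P_1$, we have $\zeta=\sum_{i\ge1}E_i/(i(i+1))$. Fix $u>0$. The terms with $i\ge k$ have total mean $1/k$, so for large $k$ their sum is below $u/2$ with positive probability. Independently, the finitely many other terms sum to less than $u/2$ with positive probability. Hence $\mathbf P_1(\zeta\le u)>0$.

Finally, $\zeta\le u$ forces each of the first $k$ terms to be at most $u$. So $\mathbf P_1(\zeta\le u)=O(u^k)$ for every $k$. ∎

### EC.4.2. Proof of Theorem 2

The function $t\mapsto\mathbb P_\theta(Y_t=1)$ determines the law of the trajectory. If $\mathfrak M$ does not halt, then $b(0)=0$ by Lemma 2, and (5) does not depend on $\theta$. If $\mathfrak M$ halts, then $b(0)>0$, and the derivative of (5) in $\theta$ is negative. ∎

### EC.4.3. Proof of Proposition 1

Consider a finite automaton with finitely many nonnegative counters, each of whose transitions increments or decrements one counter. Deciding whether it can pass from state $Q_0$ with empty counters to state $Q_f$ with empty counters is a normal form of reachability for vector addition systems. This problem is Ackermann-hard (Czerwiński and Orlikowski 2021, Leroux 2021).

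We spread one sign over all molecules, as in additive secret sharing. For all signs $\sigma,s$, represent increments and decrements by

$$Q^\sigma\to (Q')^{\sigma s}+C_i^{s},\qquad Q^\sigma+C_i^{s}\to (Q')^{\sigma s}.$$

Add $I_+\xrightarrow{\theta}I_-$, $I_m\to Q_0^m$, $Q_f^+\to Y$ and $Q_f^-\to\emptyset$. Start with one $I_+$. Molecules are created at a bounded rate, so the network is nonexplosive.

Label the molecules individually. Condition on the history with signs erased, whose law does not involve $\theta$, and on the sign $m$ with which the enzyme leaves $I$. Until the enzyme exits from $Q_f$, the signs of the molecules present are uniform subject to having product $m$. This holds initially, and increments and decrements preserve it. The enzyme's sign is therefore fair unless all counters are empty, in which case it equals $m$.

Let $\tau$ be the time of leaving $I$. Given the unsigned history, $m$ has mean $2e^{-\theta\tau}-1$. Hence

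$$\mathbb P_\theta(Y_t=1)=p(t)+\tfrac12\,\mathbb E\big[(2e^{-\theta\tau}-1)\,\mathbf 1\{\text{exit by time }t\text{ with empty counters}\}\big],$$

where $p$ does not depend on $\theta$. If the target is unreachable, the event is empty and $\theta$ is invisible. If it is reachable, the event has positive probability for every $t>0$, and the derivative in $\theta$ is negative. ∎

## EC.5. Proofs for Section 7

### EC.5.1. Proof of Corollary 1

In case (a), the likelihood does not depend on $\theta$. Prior independence gives the claim.

For (b), we follow the argument of Doob (1949). By martingale convergence, the posteriors converge weakly, almost surely, to the conditional law of $\boldsymbol\kappa$ given all the data. Draw $\boldsymbol\kappa'$ from this law, conditionally independently of $\boldsymbol\kappa$. Then $(\boldsymbol\kappa',\text{data})$ has the same distribution as $(\boldsymbol\kappa,\text{data})$.

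By the law of large numbers, the two vectors almost surely give the same law to the measurements on every schedule used infinitely often. The Gaussian characteristic function has no zeros, so they give the same law to $Y$ at those times.

With batch data, Theorem 2(b) yields $\theta'=\theta$. With steady-state data, right continuity gives $\mathbb P_{\boldsymbol\kappa'}=\mathbb P_{\boldsymbol\kappa}$. Since $r_+\ne r_-$ almost surely, Theorem 1(b) yields $\theta'=\theta$. In both cases the limiting posterior of $\theta$ is the point mass at the true value. ∎

### EC.5.2. Proof of Corollary 2

Suppose that $\mathfrak M$ halts after $n_{\mathfrak M}$ instructions. By (5) and Lemma 2, the trajectory laws at $\theta=1$ and $\theta=2$ are at total variation distance

$$\frac{b(0)}{12}\int_0^\infty e^{-u}\,\mathbf P_1(\zeta\le u)\,du\le\frac{2^{-n_{\mathfrak M}}}{12}.$$

For $M$ independent batches, the distance is at most $M$ times this. A test with both error probabilities at most $1/4$ requires distance at least $1/2$, so $M\ge6\cdot2^{n_{\mathfrak M}}$.

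If $M^*$ existed, every halting machine would halt within $\log_2M^*(\mathcal N)$ instructions, where $\mathcal N$ is its network. Simulating that many instructions would decide the halting problem. ∎
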